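# One aisle is enough: A short proof that the storage replenishment routing problem is strongly NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the storage replenishment routing problem, a worker tops off the slots of a forward storage area from reserve storage in successive cycles, so that no pick is missed and the total travel time is minimized. Çelik, Archetti and Süral (2022) proved by a transformation from 3-PARTITION that the problem is strongly NP-hard, even without a load capacity, when the number of cycles is part of the input.

We give a simpler proof of this theorem, directly from VERTEX COVER. The incidence matrix of the graph serves as both the arrival schedule and the picking schedule. The proof needs only one aisle, slots of capacity two and no time limit. It relies on the top-off rule and on limited reserve stock, both of which belong to the definition of the problem. We also show that the number of cycles has to be part of the input: for every fixed number of cycles, the problem can be solved in pseudo-polynomial time.

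*Keywords:* Routing, storage replenishment, inventory routing, computational complexity, vertex cover

## 1. Introduction

Many warehouses keep bulk stock in a reserve area and pick orders from a smaller forward area. The forward slots have to be refilled between pick cycles, and travel can be saved by refilling several slots on one trip. Çelik et al. (2022) formalized the choice of trips as the *storage replenishment routing problem* (SRRP). Their main complexity result, Theorem 4 of their paper, states that the SRRP is strongly NP-hard for three or more cycles, even without a load capacity. The number of cycles in their transformation grows with the instance, so it is part of the input.

Their proof packs the travel times of individual items into cycles of limited length. We show that no packing is needed. A slot can be topped off only when the warehouse holds enough units to fill it. If the arrivals of an item equal its picks in every cycle, the stock of that item can be kept one unit short except in cycles of our choice. An item can then represent an edge of a graph, with the two cycles in which it can be replenished as its endpoints. The cycles in which the worker makes a trip must form a vertex cover.

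Section 2 reviews the related work, and Section 3 defines the problem. Section 4 contains the complexity results, where Lemma 1 and Theorem 1 make up the entire new proof. Section 5 concludes.

## 2. Literature Review

The proof draws on three streams of work, which we discuss before stating our contributions.

### 2.1. Warehouse Routing

A shortest picker route in a single-block warehouse can be found in polynomial time (Ratliff & Rosenthal, 1983). Strong NP-hardness arises when orders have to be batched (Gademann & van de Velde, 2005) or when the number of blocks is unrestricted (Prunet et al., 2025).

For the SRRP, the only proof of strong NP-hardness that we know is that of Çelik et al. (2022). It represents $3m$ numbers by positions in $3m$ aisles. One more item, in one more aisle, forces every route across the warehouse. The time limit is then set so that the remaining time in each cycle must be filled exactly. The proof rests on the strong NP-completeness of 3-PARTITION, which Garey & Johnson (1979) derive from three-dimensional matching through 4-PARTITION.

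### 2.2. Inventory Routing

Top-off replenishment is the order-up-to policy of inventory routing (Bertazzi et al., 2002). Under this policy the visit times determine the delivered amounts, a fact used in the formulations of Solyalı & Süral (2011) and Çelik et al. (2022).

Baller et al. (2020) study inventory routing on a point and on a half-line, and obtain NP-hardness when customers have different service times. In the same spirit, one can write the numbers of a 3-PARTITION instance into the replenishment times of the SRRP. Such an argument is brief, but it requires unequal replenishment times and leaves the difficulty inside 3-PARTITION.

### 2.3. Scheduling with Prescribed Time Slots

It is known that jobs with arbitrary sets of allowed time slots can encode covering problems. Demaine et al. (2013) use this to prove set-cover hardness of gap scheduling. Chang et al. (2014) relate jobs with two allowed slots to vertex cover. We borrow this idea. The SRRP has no such sets in its input, and our step is to produce them from its inventory constraints.

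### 2.4. Our Contributions

1. We prove the theorem of Çelik et al. (2022) from VERTEX COVER, with the number of cycles as part of the input. The proof uses no number problem and no time limit, and every route is a trip up and down a single aisle (Theorem 1).
2. Under the same reading, the construction gives a logarithmic inapproximability bound for one aisle (Corollary 1). With two aisles and a time limit, it shows directly from SATISFIABILITY that feasibility is strongly NP-hard (Theorem 2).
3. We show that, unless P = NP, strong NP-hardness fails for every fixed number of cycles, including three (Theorem 3). The reading above is therefore the only one under which the theorem can hold if P ≠ NP.

## 3. Problem Definition and Mathematical Model

The forward area consists of parallel aisles joined by a front and a back cross aisle, with a depot on the front cross aisle. Each item $i\in M$ has its own slot, with a given position and capacity $U_i$. The cycles are $T=\{1,\dots,|T|\}$. In cycle $t$, first $p_{it}$ units of item $i$ arrive in reserve storage, then replenishment takes place, and then $r_{it}$ units are picked from the slot. The initial inventories are $I_{i1}\le U_i$ in the slot and $I'_{i1}$ in reserve. All data are nonnegative integers.

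Let $z_{it}\in\{0,1\}$ indicate whether item $i$ is replenished in cycle $t$, and let $x_{it}$ be the amount moved. For all $i\in M$ and $t\in T$, we require

$$x_{it}=(U_i-I_{it})\,z_{it},\tag{1}$$

$$I'_{i,t+1}=I'_{it}+p_{it}-x_{it}\ \ge 0,\tag{2}$$

$$I_{i,t+1}=I_{it}+x_{it}-r_{it}\ \ge 0.\tag{3}$$

Constraint (1) is the top-off rule, while (2) and (3) forbid shortages in the two areas. Together they restate constraints (2)–(6) and (19) of Çelik et al. (2022).

The route of cycle $t$ is a closed walk from the depot through all slots with $z_{it}=1$. It may pass other slots without replenishing them, and it is empty if nothing is replenished. Its duration is its length plus a replenishment time $\sigma_i$ for each slot replenished. The duration may not exceed the time limit $L$, and the load $\sum_i x_{it}$ may not exceed the capacity $Q$. The SRRP asks for a feasible plan of minimum total duration.

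As in the transformations of Çelik et al. (2022), our hard instances have $\sigma_i=0$. Recall that a problem is *strongly NP-hard* if it remains NP-hard when all numbers are bounded by a polynomial in the input length.

## 4. Computational Complexity of the SRRP

### 4.1. Items with Prescribed Replenishment Cycles

For a nonempty set $W\subseteq T$, a *$W$-item* is an item with the following data, where we omit the item index:

$$U=|W|,\qquad I_1=|W|-1,\qquad I'_1=0,\qquad p_t=r_t=\begin{cases}1,&t\in W,\\0,&t\notin W.\end{cases}$$

**Lemma 1.** *Every feasible plan replenishes a $W$-item in some cycle of $W$. Conversely, replenishing it exactly once, in any cycle of $W$, satisfies (1)–(3).*

*Proof.* Arrivals equal picks, so $I_t+I'_t=|W|-1$ for every $t$. During the replenishment of cycle $t$, the two areas therefore hold $|W|-1+p_t$ units in total. This is enough to fill the slot if and only if $t\in W$. At least one replenishment is needed, because the total demand $|W|$ exceeds $I_1$.

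Conversely, replenish only in cycle $t\in W$. The initial inventory covers the at most $|W|-1$ picks before $t$, and the full slot covers all remaining picks. □

### 4.2. An Unrestricted Number of Cycles

We can now prove the main theorem.

**Theorem 1.** *The SRRP with $|T|\ge3$ cycles, where $|T|$ is part of the input, is strongly NP-hard, even without a load capacity. This remains true with one aisle, no time limit, slots of capacity two, and all arrivals and demands in $\{0,1\}$.*

*Proof.* VERTEX COVER asks whether a given graph has a set of at most $k$ vertices that meets every edge. It is NP-complete (Karp, 1972). Let the graph have $n\ge3$ vertices and edges $e_1,\dots,e_m$, and let $1\le k\le n$.

Take the vertices as the cycles. For each edge $e_i$, viewed as a set of two cycles, create an $e_i$-item. Place its slot at distance $km+i$ from the depot, with all slots in one aisle. Every nonempty route then takes more than $2km$, and any set of slots can be served in at most $2(k+1)m$. Let $K=2k(k+1)m$.

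If a vertex cover of size at most $k$ exists, replenish each item once, in an endpoint of its edge that lies in the cover. By Lemma 1, this plan is feasible. It has at most $k$ nonempty routes, so it takes at most $K$.

If a feasible plan takes at most $K$, it has at most $k$ nonempty routes, since $k+1$ of them would take more than $K$. By Lemma 1, the cycles of these routes meet every edge.

The transformation takes polynomial time, and no number in it exceeds $2n(n+1)m$. □

If finite limits are required, $L=2(k+1)m$ and $Q=2m$ exclude none of the plans constructed above. In the absence of a time limit, the proof also works for any common replenishment time $\sigma$, after adding $m\sigma$ to $K$.

Since Lemma 1 allows sets of any size, the same argument yields a bound on approximation.

**Corollary 1.** *Let $0<\varepsilon<1$ and let $|T|$ be part of the input. It is NP-hard to approximate the SRRP within a factor of $(1-\varepsilon)\ln|M|$, even with one aisle, no time limit and no load capacity.*

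*Proof.* For every $\alpha>0$, it is NP-hard to approximate SET COVER with $m$ elements within $(1-\alpha)\ln m$ (Dinur & Steurer, 2014). Take the sets as the cycles and let $q=\lceil1/\varepsilon\rceil$. For element $i$, place a $W_i$-item at distance $qm+i$, where $W_i$ consists of the sets containing $i$.

A smallest cover, of size $c^*$, gives a plan of duration at most $2(q+1)mc^*$. A plan with $c$ nonempty routes takes more than $2qmc$ and gives a cover of size $c$. A plan within the stated factor thus gives $c\le(1+\varepsilon)(1-\varepsilon)(\ln m)\,c^*$, which is excluded by the cited result with $\alpha=\varepsilon^2$ unless P = NP. □

The proof of Çelik et al. (2022) also shows that deciding feasibility is hard. Lemma 1 gives this with a second aisle.

**Theorem 2.** *When $|T|$ is part of the input, deciding whether an SRRP instance with a time limit is feasible is strongly NP-hard, even with two aisles and no load capacity.*

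*Proof.* We transform from SATISFIABILITY, which is NP-complete (Cook, 1971; Karp, 1972). Given a formula with $n\ge2$ variables and $m$ nonempty clauses, take the $2n$ literals as the cycles. Use two aisles of length $h=n+m$, with the depot between them at distance $h$ from each, and set $L=4h$. Place a $\{v,\bar v\}$-item in the left aisle for each variable $v$, and a $C$-item in the right aisle for each clause $C$. Within each aisle, the slots are at depths $1,2,\dots$ from the front.

Any set of slots in one aisle can be served within $L$. A route that serves both aisles spends at least $4h$ on the cross aisles alone, and so exceeds $L$.

Given a satisfying assignment, replenish each variable item in the cycle of its false literal, and each clause item in the cycle of one of its true literals. No route serves both aisles, so the plan is feasible by Lemma 1.

Given a feasible plan, choose for each variable $v$ a cycle in $\{v,\bar v\}$ in which its item is replenished, and make that literal false. Each clause item is replenished in the cycle of one of its literals. The route of that cycle serves the right aisle, so this literal was not chosen and is true. All numbers in the instance are at most $4(n+m)$. □

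### 4.3. A Fixed Number of Cycles

It remains to explain why $|T|$ is part of the input in Theorem 1. Çelik et al. (2022) show that the case of two cycles without a load capacity is weakly NP-hard. The next theorem extends this to every fixed horizon of at least two cycles, and its algorithm also handles a load capacity.

**Theorem 3.** *For every fixed $|T|\ge2$, the SRRP with a time limit is NP-hard, even without a load capacity. For every fixed $|T|$, it can be solved in pseudo-polynomial time, with or without a load capacity. Hence it is not strongly NP-hard for any fixed $|T|$, unless P = NP.*

*Proof.* For hardness we follow the two-cycle transformation of Çelik et al. (2022), with a rescaling in place of their additional item. PARTITION asks whether positive integers $a_1,\dots,a_n$ with sum $2B$ can be split into two sets of sum $B$. It is NP-complete (Karp, 1972).

Use $n$ aisles at unit spacing, with the depot at the front of the first. Place a $\{1,2\}$-item at depth $na_i$ in aisle $i$. Let $L=2nB+2(n-1)$, and make the aisles longer than $L$, so that no feasible route reaches the back cross aisle.

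A feasible route serving a set $S$ takes at least $2n\sum_{i\in S}a_i$. Conversely, $S$ can be served in at most this time plus $2(n-1)$. Thus $S$ can be served within $L$ if and only if $\sum_{i\in S}a_i\le B$. By Lemma 1, a feasible plan exists if and only if a partition does.

The algorithm is given in Appendix A. It runs in polynomial time on instances with polynomially bounded numbers, which proves the last claim. □

## 5. Conclusions and Further Research Directions

When the number of cycles is part of the input, the SRRP is strongly NP-hard already in one aisle with no limit on time or load. The top-off rule and the reserve stock can confine each item to an arbitrary set of cycles, and choosing the cycles in which to travel is then a covering problem. For a fixed number of cycles, only weak NP-hardness remains.

Our transformations depend on scarce reserve stock, whereas that of Çelik et al. (2022) does not. Theirs also yields a statement on routing several pickers, which we have not reproved. Two natural next questions are how well the SRRP can be approximated when reserve stock is ample, and how its complexity changes when slots may be filled partially.

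## Appendix A. A Pseudo-Polynomial Algorithm for a Fixed Number of Cycles

We run a connectivity dynamic program in the style of Ratliff & Rosenthal (1983) for all $\tau=|T|$ cycles at once. Unlike the aisle moves of that algorithm, each of our steps handles a single edge. This lets us record the load slot by slot.

**The graph.** Let the $N$ vertices be the depot, the slots and the aisle ends. Join consecutive vertices along each aisle and cross aisle. Coinciding points are kept as distinct vertices, joined by edges of length zero.

If there is no load capacity, set $Q=\sum_iU_i$. If there is no time limit, let $L$ be twice the total edge length plus $\sum_i\sigma_i$. Neither choice changes the optimum.

**Routes and inventories.** By Euler's theorem, a multiset of edges forms a closed walk from the depot exactly when all degrees are even and all its edges are connected to the depot. If an edge is used three or more times, deleting two copies preserves both properties. It therefore suffices to choose a multiplicity in $\{0,1,2\}$ for each edge and cycle.

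For item $i$, the set $Z_i$ of cycles in which it is replenished determines all $x_{it}$. Call $Z_i$ *admissible* if (1)–(3) hold for that item. A plan needs an admissible $Z_i$ for each item, and slot $i$ must have positive degree in each cycle of $Z_i$.

**States.** Scan the edges from left to right, taking each aisle from front to back and then the cross-aisle edges leading to the next aisle. The depot is always *open*. Any other vertex is opened when its first edge is scanned and closed after its last edge is scanned. Between steps, at most four vertices are open: the depot, one more vertex on each cross aisle, and one slot.

For each cycle, a state records:

- the partition of the open vertices into connected components of the edges chosen so far;
- whether the degree of each open vertex is zero, odd, or positive and even;
- the duration, at most $L$, and the load, at most $Q$, accumulated so far.

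There are at most $\big(15\cdot3^4\,(L+1)(Q+1)\big)^\tau$ states at each step. Initially, only the depot is open and all degrees, durations and loads are zero.

**Transitions.** Choose the $\tau$ multiplicities of the next edge and update the state. Then close, one at a time, each endpoint $v$ other than the depot that has no unscanned edge, as follows.

1. Reject the choice if, in some cycle, $v$ has odd degree, or has positive degree and no other open vertex in its component.
2. If $v$ is a slot, choose an admissible $Z_v$ contained in the set of cycles in which $v$ has positive degree, and reject if there is none. For each $t\in Z_v$, add $\sigma_v$ to the duration and $x_{vt}$ to the load of cycle $t$.

Discard any state that exceeds $L$ or $Q$.

**Correctness.** A closed vertex gains no further edges. A component without an open vertex can thus never be joined to the depot, and no feasible plan with multiplicities at most two is rejected.

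Conversely, the first test keeps an open vertex in every component that has an edge. At the end only the depot is open, so all chosen edges are connected to it. All other degrees are even, and hence so is that of the depot. Every surviving sequence of choices is therefore a feasible plan.

The transitions depend only on the current state, so one sequence per state is enough. The optimum is the least sum of durations over the final states, and the instance is infeasible if there is no final state.

There are $O(N)$ steps, and each state has at most $3^\tau\cdot4^\tau$ transitions. For fixed $\tau$, the running time is polynomial in the input length, $L$ and $Q$. □
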